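# Mapping Order Dependence in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *language learning in the limit*, a learner can often ignore the order of its data without losing learning power. Doskoč and Kötzing found an exception among behaviourally correct learners: monotone ones need the order. We determine how deep such a dependence can be. For this we introduce an ordinal, the *locking rank*, which counts how often a learner has to wait for further data before it converges. Classes learnable without the order have rank at most one.

We show that rank two suffices for monotone behaviourally correct learning, and for explanatory learning under every delayable restriction. In contrast, *non-U-shaped* and *decisive* behaviourally correct learning require arbitrarily large computable ordinals. Learnability of uniformly computably enumerable families under either criterion is $\Pi^1_1$-complete. Hence neither has an order-independent normal form or a tell-tale characterization. We also give a family that is decisively learnable from all hyperarithmetical texts but cannot be learned without U-shapes from all texts.

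## 1 Introduction

In the model of Gold (1967), a computable learner reads a *text*, that is, a listing of an unknown computably enumerable language. After each datum it conjectures a program enumerating the language. An *explanatory* learner ($\mathbf{Ex}$) has to settle on one correct program. A *behaviourally correct* learner ($\mathbf{Bc}$) only has to be correct from some point on (Case and Lynes, 1982; Osherson and Weinstein, 1982). A *Gold-style* learner ($\mathbf G$) sees the whole sequence of data so far. A *partially set-driven* learner ($\mathbf{Psd}$) sees only its content and length (Blum and Blum, 1975; Schäfer-Richter, 1984).

Much of the theory concerns restrictions on how conjectures may change. A *monotone* learner never drops an element of the target from its conjecture (Jantke, 1991; Wiehagen, 1991). A *decisive* learner never returns to a language it has abandoned (Osherson, Stob and Weinstein, 1982). A *non-U-shaped* learner never abandons the correct language (Baliga et al., 2008).

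Unrestricted learners do not need the order of the data (Fulk, 1990; Carlucci et al., 2006). For behaviourally correct learners this remains true under strong and weak monotonicity, cautiousness and semantic conservativeness, see Theorem 1. Doskoč and Kötzing (2020b) showed that it fails under monotonicity, and called for further results of this kind. Their later maps compare the restrictions with one another within each mode of presentation (Doskoč and Kötzing, 2022). To our knowledge, it was unknown whether non-U-shaped or decisive behaviourally correct learners need the order at all.

We answer this by measuring order dependence. A learner has locking rank at most one on a language if a fixed finite amount of data, in any order, makes it converge. With rank two, a fixed amount of data brings it into a position of rank at most one. What it still needs then may depend on the order seen so far. This continues into the transfinite. Table 1 shows the resulting map, where $\omega_1^{\mathrm{CK}}$ is the least non-computable ordinal.

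| Restriction | Rank, $\mathbf{Ex}$ | Rank, $\mathbf{Bc}$ | Index set, $\mathbf{Bc}$ |
|---|---|---|---|
| none, $\mathbf{SMon}$, $\mathbf{WMon}$, $\mathbf{Caut}$, $\mathbf{SemConv}$ | $\le 2$ | $1$ | arithmetical |
| $\mathbf{Mon}$ | $2$ | $2$ | arithmetical |
| $\mathbf{NU}$, $\mathbf{Dec}$ | $\le 2$ | $\omega_1^{\mathrm{CK}}$ | $\Pi^1_1$-complete |

*Table 1: The supremum of the locking ranks of learnable classes, and the complexity of learnability. The $\mathbf{Bc}$-entries of the first row follow from known normal forms.*

The last row is our main result. For comparison, Beros (2014) showed that unrestricted $\mathbf{Bc}$-learnability of uniformly computably enumerable families is $\Sigma^0_5$-complete, and that learnability from $\Delta^0_2$ texts implies learnability from all texts. Forbidding U-shapes takes the problem out of the arithmetical hierarchy, and even hyperarithmetical texts no longer suffice.

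We treat explanatory learning in Section 3.1 and monotone learning in Section 3.2. Section 3.3 proves the main results, Theorems 10 to 12. We conclude in Section 4.

## 2 Language Learning in the Limit

### 2.1 Preliminaries

For computability theory we follow Rogers (1987). We write $\varphi_e$ for the $e$-th partial computable function and $W_e$ for its domain. A *language* is a computably enumerable (c.e.) set. The *uniformly c.e. family* with index $a$ consists of the sets $\{x\mid\langle n,x\rangle\in W_a\}$ for $n\in\mathbb N$.

A *text* is a map $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause. The *content* of a text or sequence is the set of numbers in it, and $T$ is a text for its content. We write $T[n]$ for the first $n$ entries of $T$, $\varepsilon$ for the empty sequence and $\sqsubseteq$ for the prefix relation. A finite sequence is *over* $L$ if its content lies in $L$. By $A(\sigma)$ we denote the finite set of sequences over $\mathrm{content}(\sigma)$ of length at most $|\sigma|$.

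A *learner* is a partial computable function $h$. Its $n$-th hypothesis on $T$ is $p(n)=h(T[n])$ in the Gold-style case and $p(n)=h(\mathrm{content}(T[n]),n)$ in the partially set-driven case. Let $L=\mathrm{content}(T)$ and $V_n=W_{p(n)}$. The criterion $\mathbf{Bc}$ requires that $p$ is total and $V_n=L$ for almost all $n$. The criterion $\mathbf{Ex}$ also requires that $p$ is eventually constant. The restrictions below are required for all $i\le j\le k$:

$$
\begin{aligned}
\mathbf{SMon}&\colon\ V_i\subseteq V_j,\\
\mathbf{Mon}&\colon\ V_i\cap L\subseteq V_j,\\
\mathbf{WMon}&\colon\ \mathrm{content}(T[j])\subseteq V_i\Rightarrow V_i\subseteq V_j,\\
\mathbf{SemConv}&\colon\ \mathrm{content}(T[j])\subseteq V_i\Rightarrow V_i=V_j,\\
\mathbf{Caut}&\colon\ \neg(V_j\subsetneq V_i),\\
\mathbf{NU}&\colon\ V_i=V_k=L\Rightarrow V_j=L,\\
\mathbf{Dec}&\colon\ V_i=V_k\Rightarrow V_j=V_i.
\end{aligned}
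$$

Juxtaposition denotes conjunction. Thus $\mathbf{NUBc}$ says that the positions with a correct hypothesis form a non-empty final segment of $\mathbb N$. Note that $\mathbf{Dec}$ implies $\mathbf{NU}$.

A class lies in $[\mathbf{TxtG}\delta]$ if one Gold-style learner satisfies $\delta$ on all texts for its members. We define $[\mathbf{TxtPsd}\delta]$ likewise. The prefix $\tau(\mathbf{Dec})$ additionally requires decisiveness on all texts whatsoever. The *index set* of $\delta$ is the set of indices of uniformly c.e. families in $[\mathbf{TxtG}\delta]$.

### 2.2 Normal Forms in Inductive Inference

A condition $\delta$ is *delayable* if $\delta(p,T)$ implies $\delta(p\circ r,T')$ whenever $T$ and $T'$ have the same content, $r$ is non-decreasing and unbounded, and $\mathrm{content}(T[r(n)])\subseteq\mathrm{content}(T'[n])$ for all $n$. All conditions above are delayable, and delayability is preserved by conjunction. We use the following known results.

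**Theorem 1.**

1. For delayable $\delta$, every class in $[\mathbf{TxtG}\delta]$ has a total such learner (Kötzing and Palenta, 2016).
2. We have $[\mathbf{TxtG}\delta\mathbf{Bc}]=[\mathbf{TxtPsd}\delta\mathbf{Bc}]$ if $\delta$ is absent (Carlucci et al., 2006; see also Doskoč and Kötzing, 2020a), if $\delta=\mathbf{SMon}$ (Kötzing and Schirneck, 2016), or if $\delta\in\{\mathbf{WMon},\mathbf{Caut},\mathbf{SemConv}\}$ (Doskoč and Kötzing, 2020c, 2022).

A sequence $\sigma$ over $L$ is *$\mathbf{Bc}$-locking* for $h$ on $L$ if $W_{h(\sigma\tau)}=L$ for all $\tau$ over $L$. It is *$\mathbf{Ex}$-locking* if, in addition, $h(\sigma\tau)=h(\sigma)$ for all these $\tau$. We say *locking* for the notion matching the criterion at hand.

A learner has a locking sequence on every language it learns (Blum and Blum, 1975; Jain et al., 1999). It is *strongly locking* on $L$ if every text for $L$ has a locking prefix (Kötzing and Palenta, 2016). We refine this notion.

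**Definition 2.** A *demand* for $L$ is a pair $(D,t)$ with $D\subseteq L$ finite and $t\in\mathbb N$. A sequence $\sigma$ *meets* it if $D\subseteq\mathrm{content}(\sigma)$ and $|\sigma|\ge t$.

Fix $h$ and $L$, and consider only sequences over $L$. Locking sequences have rank $0$. For an ordinal $\alpha>0$, a sequence $\sigma$ has rank at most $\alpha$ if there is a demand such that every extension of $\sigma$ meeting it has rank below $\alpha$. The *rank* of $\sigma$ is the least such bound, or $\infty$ if there is none. We write $\mathrm{rk}(h,L)$ for the rank of $\varepsilon$.

For a criterion $\delta$ including $\mathbf{Ex}$ or $\mathbf{Bc}$, the *locking rank* $\mathrm{rk}_\delta(\mathcal L)$ of $\mathcal L\in[\mathbf{TxtG}\delta]$ is the least value of $\sup_{L\in\mathcal L}\mathrm{rk}(h,L)$ over all $\mathbf{TxtG}\delta$-learners $h$ for $\mathcal L$.

Extending a sequence never increases its rank. The rank differs from the ordinal mind change bounds of Freivalds and Smith (1993): the class of all finite sets has rank one but no such bound.

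**Lemma 3.**

1. We have $\mathrm{rk}(h,L)<\infty$ if and only if $h$ is strongly locking on $L$.
2. If $h$ is strongly locking on all members of a uniformly c.e. family $(L_n)_{n\in\mathbb N}$, then $\sup_n\mathrm{rk}(h,L_n)<\omega_1^{\mathrm{CK}}$.
3. If $\delta$ is delayable and $\mathcal L\in[\mathbf{TxtPsd}\delta]$, then $\mathrm{rk}_\delta(\mathcal L)\le1$.

*Proof.* (1) Along a text for $L$, every demand is eventually met. Hence a positive ordinal rank eventually drops. Conversely, a sequence of rank $\infty$ has, for every demand, an extension of rank $\infty$ meeting it. Applying this to the demands $(L\cap[0,n),n)$ in turn gives a text without a locking prefix.

(2) The pairs $(n,\sigma)$ such that $\sigma$ has rank at most $\alpha$ on $L_n$ form stage $\alpha$ of a monotone arithmetical inductive definition. Add one further point, which enters once all pairs $(n,\varepsilon)$ have entered. Every element generated by such a definition enters at a computable stage (Spector, 1961). The stage of the additional point bounds all the ranks.

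(3) Given a $\mathbf{Psd}$-learner $h$, let $h'(\sigma)=h(\mathrm{content}(\sigma),2|\sigma|)$, compare Kötzing, Schirneck and Seidel (2017). On $T$, this learner outputs every second hypothesis of $h$ on $T(0)\#T(1)\#\cdots$. So it satisfies $\delta$.

Let $\lambda$ be locking for $h$ on $L$. If $\sigma$ over $L$ meets $(\mathrm{content}(\lambda),|\lambda|)$, then $h'(\sigma)$ is the hypothesis of $h$ on $\lambda\sigma\#^{|\sigma|-|\lambda|}$. Hence every such $\sigma$ is locking for $h'$. ∎

Every $\mathbf{NUBc}$-learner is strongly locking, since it never abandons a correct hypothesis. Thus $\omega_1^{\mathrm{CK}}$ is an upper bound in the last row of Table 1.

## 3 Studying the Order Dependence of Learning Restrictions

We begin with the criteria for which two rounds of waiting suffice. After that we turn to those without any computable bound.

### 3.1 Explanatory Learning

Kötzing and Palenta (2016) made explanatory learners with delayable restrictions strongly locking. We bound the rank. The idea is to find an index of the target by the order-independent search of Fulk (1990), and to feed the given learner the text enumerated by that index.

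**Theorem 4.** Let $\delta$ be delayable. For all $\mathcal L\in[\mathbf{TxtG}\delta\mathbf{Ex}]$ we have $\mathrm{rk}_{\delta\mathbf{Ex}}(\mathcal L)\le2$.

*Proof.* Let $h$ be a total learner for $\mathcal L$. Let $k(\sigma)=h(\lambda)$ for the least $\lambda\in A(\sigma)$, in a fixed coding, such that $h(\lambda\tau)=h(\lambda)$ for all $\tau\in A(\sigma)$. If there is no such $\lambda$, let $k(\sigma)=0$.

Let $E_e$ be a text for $W_e$, computable uniformly in $e$. Let $u(\sigma)$ be the longest prefix of $E_{k(\sigma)}$ in $A(\sigma)$. Put $v(\varepsilon)=\varepsilon$ and

$$
v(\sigma x)=\begin{cases}v(\sigma),&\text{if }k(\sigma x)=k(\sigma),\\ v(\sigma)u(\sigma),&\text{otherwise,}\end{cases}
\qquad h'(\sigma)=h(v(\sigma)u(\sigma)).
$$

The sequence $v(\sigma)u(\sigma)$ is over $\mathrm{content}(\sigma)$, and extending $\sigma$ can only extend it.

Let $L\in\mathcal L$, let $\lambda_0$ be the least locking sequence for $h$ on $L$, and let $e=h(\lambda_0)$. Each smaller sequence over $L$ has an extension over $L$ on which $h$ changes its mind. So there is a demand such that $k(\sigma)=e$ for all $\sigma$ over $L$ meeting it.

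Fix such a $\sigma$. On its extensions over $L$, the function $v$ is constant. On any text for $L$ starting with $\sigma$, the learner $h'$ therefore outputs a delayed version of the hypotheses of $h$ on the text $v(\sigma)E_e$. Hence $h'$ satisfies $\delta\mathbf{Ex}$.

Choose $n$ such that $h$ has converged on this text by $v(\sigma)E_e[n]$. Every extension of $\sigma$ over $L$ that meets $(\mathrm{content}(E_e[n]),n)$ is locking for $h'$. So $\sigma$ has rank at most one, and $\varepsilon$ has rank at most two. ∎

### 3.2 Behaviourally Correct Monotone Learning

A behaviourally correct learner need not find a stable index, so the previous proof does not apply. Instead we adapt the unions of intersections used to make unrestricted $\mathbf{Bc}$-learners partially set-driven (Carlucci et al., 2006; Doskoč and Kötzing, 2020a). To preserve monotonicity, we check a candidate sequence only against the candidates that were available when it appeared.

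**Theorem 5.** For all $\mathcal L\in[\mathbf{TxtGMonBc}]$ we have $\mathrm{rk}_{\mathbf{MonBc}}(\mathcal L)\le2$.

*Proof.* Let $h$ be a total learner for $\mathcal L$. For $i\le|\rho|$ and $\sigma\in A(\rho[i])$, let

$$
V(\rho,i,\sigma)=\bigcap_{\tau\in A(\rho)}W_{h(\sigma\tau)}\ \cap\bigcap_{\sigma'\in A(\rho[i])}\ \bigcup_{\tau\in A(\rho)}W_{h(\sigma'\tau)} .
$$

Let $h'(\rho)$ be an index for the union of these finitely many c.e. sets. Fix $L\in\mathcal L$. All sequences below are over $L$.

For monotonicity, let $x\in L\cap V(\rho,i,\sigma)$. Then $x\in W_{h(\sigma)}$, so $x\in W_{h(\sigma\tau)}$ for all $\tau$ by monotonicity of $h$. The unions in the second part only grow when $\rho$ is extended. Thus $x\in V(\rho',i,\sigma)$ for all $\rho'\sqsupseteq\rho$.

For the rank, let $\lambda$ be locking for $h$ on $L$, and let $\rho_0$ meet $(\mathrm{content}(\lambda),|\lambda|)$. Then $\lambda\in A(\rho_0)$. For each $\sigma\in A(\rho_0)$, choose $\tau_\sigma$ with $W_{h(\sigma\tau_\sigma)}=L$. A second demand ensures that $A(\rho)$ contains all $\tau_\sigma$. Let $\rho\sqsupseteq\rho_0$ meet it.

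For $i\ge|\rho_0|$, the term $\sigma'=\lambda$ gives $V(\rho,i,\sigma)\subseteq L$. For $i<|\rho_0|$, the term $\tau=\tau_\sigma$ gives the same. Finally, $V(\rho,|\rho_0|,\lambda)=L$. So $h'$ is correct on all such $\rho$. It therefore learns $L$ with rank at most two. ∎

The bound is attained. The proof is a variant of the separation given by Doskoč and Kötzing (2020b).

**Theorem 6.** There is $\mathcal L\in[\mathbf{TxtGMonEx}]$ with $\mathrm{rk}_{\mathbf{MonBc}}(\mathcal L)=\mathrm{rk}_{\mathbf{MonEx}}(\mathcal L)=2$.

*Proof.* For each $e$, reserve distinct, computably coded numbers $a_{j,i}$, $s_j$ and $d_j$, with disjoint supplies for different $e$. Let $f(j)$ be the first $i$ found with $a_{j,i}\in W_{\varphi_e(a_{j,0}\cdots a_{j,i-1})}$. Let $S_j=\{s_j\}\cup\{a_{j,i}\mid f(j)\text{ is defined and }i<f(j)\}$. For each $e$ and $j$, the class $\mathcal L$ contains

$$
C_j=\{a_{j,i}\mid i\in\mathbb N\},\qquad S=\bigcup_k S_k,\qquad L_j=C_j\cup\{d_j\}\cup\bigcup_{k<j}S_k .
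$$

A learner starts with $\emptyset$ and reads $e$ from the first datum. Once it sees some $d_k$, it conjectures $L_k$. Until then, it conjectures $C_j$ if the first datum lies in $C_j$ and no $s_k$ with $k\ge j$ has appeared, and $S$ otherwise. It converges on $\mathcal L$. Only the change from $C_j$ to $S$ could violate monotonicity. At that point the target is $S$ or some $L_k$ with $k>j$, so its intersection with $C_j$ lies in $S$.

Suppose $\varphi_e$ is a $\mathbf{MonBc}$-learner for $\mathcal L$ with rank at most one on $S$, witnessed by $(D,t)$. It learns each $C_j$, so $f$ is total. Choose $j$ with $D\subseteq\bigcup_{k<j}S_k$. Extend $a_{j,0}\cdots a_{j,f(j)-1}$ by a listing of $D$ and $t$ pauses. The resulting sequence is over both $S$ and $L_j$. By monotonicity on $L_j$, its hypothesis contains $a_{j,f(j)}\notin S$, a contradiction. Theorems 4 and 5 give the upper bounds. ∎

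**Corollary 7.** Let $\delta$ be one of the seven restrictions of Section 2.1, or absent. The index set of $\delta\mathbf{Ex}$ is arithmetical. So is that of $\delta\mathbf{Bc}$ if $\delta\notin\{\mathbf{NU},\mathbf{Dec}\}$.

*Proof.* By Theorems 1, 4 and 5 and Lemma 3, a family is learnable if and only if some learner is defined, obeys $\delta$ and has rank at most two on each member. A violation of $\delta$ on a text for $L$ is witnessed by a finite sequence over $L$. Thus all these conditions are arithmetical. ∎

### 3.3 Behaviourally Correct Non-U-Shaped and Decisive Learning

We now make the order of a text trace a path through a given tree, and force every non-U-shaped learner to err along the way.

A *tree* is a computable parent function $\pi$ on the positive integers with $\pi(1)=0$ and $1\le\pi(i)<i$ for $i\ge2$. The root is $1$. A *branch* is an infinite sequence $1=i_1,i_2,\dots$ with $\pi(i_{n+1})=i_n$. If there is none, the tree is *well-founded*, and we put $\mathrm{ht}(i)=\sup\{\mathrm{ht}(k)+1\mid\pi(k)=i\}$. Every infinite computable tree of finite sequences can effectively be brought into this form by listing parents before children.

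In this section only the conjectured sets matter. We may therefore describe a learner by sets $Y(\sigma)$ that are c.e. uniformly in $\sigma$.

We use a known way of refuting a non-U-shaped learner (Fulk, Jain and Osherson, 1994; Baliga et al., 2008). If $\mathrm{content}(\sigma)\subsetneq Y(\sigma)$, then $Y$ cannot learn both of these sets. The new point is to use this as a standing threat, which forces $Y$ to imitate a learner $F$ that we build.

The intuition is as follows. While the order of the data follows the tree, $F$ conjectures wrong sets, each labelled by a marker. Once the order leaves the tree, $F$ conjectures the correct set $C$. If $Y$ moves to $C$ too early, we merge the conjectures of $F$ at a node and its parent. This produces a U-shape for $Y$ but none for $F$. The only escape for $Y$ is to *poison* a conjecture with a number we have not used. We then halt, and later restart the construction.

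**Lemma 8.** Given a tree $\pi$, an infinite decidable set $R$ and a learner $Y$, one can effectively run a process with the following properties.

The process enumerates a set $U\subseteq R$ with a first element $b$. It also enumerates a learner $F$ with all $F(\sigma)\subseteq U$, and a list of *targets* $K$ with $b\in K\subseteq U$. Targets may be withdrawn, except for the *base target* $\{b\}$. If the process halts, it outputs a sequence $\sigma$ over $U$ and a number $y\in Y(\sigma)\setminus U$.

Suppose it does not halt, and let $\mathcal K$ be the class of targets never withdrawn. Then $F$ is decisive on all texts, and one of the following holds.

**(A)** The learner $F$ has rank at most one on every member of $\mathcal K$, and $Y$ violates $\mathbf{NUBc}$ on a computable text for some member of $\mathcal K$.

**(B)** We have $\mathcal K=\{\{b\},C\}$ for a set $C$, the learner $F$ has rank zero on $\{b\}$, and:

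1. Every text for $C$ without a locking prefix for $F$ computes a branch of $\pi$.
2. If $\pi$ is well-founded, then $\mathrm{rk}(F,C)\le1+\mathrm{ht}(1)$.
3. There are sequences $\sigma_i,\rho_i$ over $C$, computable from $i$, with $\rho_{\pi(i)}\sqsubseteq\sigma_i\sqsubseteq\rho_i$ and $Y(\sigma_i)\ne C$ for all $i\ge1$. Every demand for $C$ is met by almost all $\rho_i$.

*Proof.* The process runs in time steps $0,1,2,\dots$, grouped into consecutive *phases* of at least one time step each. Instructions between two phases are executed at the first time step of the later phase. The *start* of a phase is the moment just after these instructions.

To *draw* a number is to put into $U$ the least element of $R$ that exceeds the current time and all numbers drawn before. A drawn number is either a *marker* or *ordinary*, and each ordinary number has a *level*. Let $C$ be the set of ordinary numbers drawn so far, and $B_l$ the set of those of level at most $l$. We also maintain finite sets $X_0,X_1,\dots$ and $M$.

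**The process.** Draw an ordinary number $b$ of level $0$. Set $X_0=\{b\}$, $\rho_0=b$ and $M=\emptyset$. Besides the base target, start a *main target*, which enumerates $B_0$ and the sets $B_i$ for all completed stages $i$. Then run the stages $i=1,2,\dots$.

At stage $i$, let $j=\pi(i)$. Draw a marker $m_i$ and set $X_i=B_j\cup\{m_i\}$. If $i\ge2$, draw an ordinary number $c_i$ of level $i$. Two phases follow.

*Search.* Draw ordinary numbers $a_0,a_1,\dots$ of level $i$, one per time step. Let $P$ consist of $B_j$ and all the numbers $a_n$ drawn. The phase ends when we find $n\ge1$ such that $a_n$ has been drawn and

$$B_j\cup\{a_0,\dots,a_n\}\subseteq Y(\rho_j\,a_0\cdots a_{n-1}).$$

Then set $\sigma_i=\rho_j\,a_0\cdots a_{n-1}$ and $X_i=P\cup\{m_i\}$. Write $Z_i=\mathrm{content}(\sigma_i)$ and $Y_i=Y(\sigma_i)$. The construction maintains $\mathrm{content}(\rho_j)=B_j$, so $Z_i\subsetneq Y_i$.

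*Test.* This phase ends when some $y\in Y_i\setminus P$ is enumerated. There are three possibilities.

- If $y\notin U$, halt with output $(\sigma_i,y)$.
- If $y$ is a marker, set $X_i=B_i\cup\{m_i\}$ and let $\rho_i$ be $\sigma_i$ followed by a listing of $B_i$. Stage $i$ is *completed*, and stage $i+1$ begins.
- If $y$ is ordinary, withdraw the main target and set $M=X_i=X_j=P\cup\{m_i,m_j\}$. Here $i\ge2$, because at stage $1$ all ordinary numbers lie in $P$.

In the third case nothing more is drawn, and three final phases follow.

*Under.* This phase ends when the enumerated part of $Y_j$ is not a proper subset of $M$.

*Equal.* This phase ends when the enumerated part of $Y_j$ contains a number outside $M$.

*Over.* This phase ends when the enumerated part of $Y_j$ contains some $y'\notin U$. Then halt with output $(\sigma_j,y')$.

**Default conjectures.** At a given moment, call $\sigma$ *plain* if it is over $C$. Its *level* is then the greatest level of its elements, or $0$ if it has none. Call a plain sequence *aligned* if, whenever one symbol raises the level of a prefix from $l$ to $k$, we have $\pi(k)=l$. Define

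$$
H(\sigma)=\begin{cases}
X_l,&\text{if $\sigma$ is aligned and has level }l,\\
C,&\text{if $\sigma$ is plain but not aligned},\\
M,&\text{if $\sigma$ is not plain but is over }M,\\
\emptyset,&\text{otherwise.}
\end{cases}
$$

Write $H_\Phi$ for this map at the start of the phase $\Phi$.

For fixed $\sigma$, the set $H(\sigma)$ only grows with time. Indeed, a plain sequence stays plain and keeps its level and alignment, the sets $X_l$ and $C$ only grow, and nothing changes once $M$ is non-empty.

*Claim 1.* Each $H_\Phi$ is decisive on all texts. The same holds for the limit of $H$ if all stages are completed.

Along a text, the four cases occur in the listed order, some possibly skipped, and the level never decreases. For $l\ge1$, the set $X_l$ contains $m_l$ and no other marker, except that possibly $X_i=X_j=M$. The set $C$ contains no marker, and it differs from $\{b\}$ if the second case occurs. Thus only a non-empty $M$ could be abandoned and resumed.

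Let $\sigma\sqsubseteq\sigma'\sqsubseteq\sigma''$ with $H(\sigma)=H(\sigma'')=M\neq\emptyset$. If $\sigma''$ is aligned, then $\sigma$ and $\sigma''$ have levels in $\{j,i\}$. Level $i$ can only be entered from level $j$, so the same holds for $\sigma'$.

Otherwise $\sigma''$ is over $M$. If $\sigma'$ is not plain, then $H(\sigma')=M$. If it is plain, then $\sigma$ is aligned of level $j$ or $i$. The ordinary elements of $M$ have level $i$ or level at most $j$. Appending them keeps a sequence aligned of level $j$ or $i$, so again $H(\sigma')=M$. This proves the claim.

**The learner $F$.** Each phase $\Phi$ has its own targets, which are withdrawn when it ends. It also has provisional conjectures $Q_\Phi(\sigma)$. In the table, $D=\mathrm{content}(\sigma)\cup\{b\}$.

| Phase | Targets | $Q_\Phi(\sigma)$ |
|---|---|---|
| Search | $P$ | $D$ if $D\subseteq B_{i-1}$; else $P$ if $D\subseteq P$; else $\emptyset$ |
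| Test | $Z_i,\ Y_i\cap P$ | $D$ if $D\subseteq B_{i-1}$ or $D\subseteq P$; else $\emptyset$ |
| Under | $Z_j,\ Y_j\cap M$ | $D$ if $D\subsetneq M$; else $\emptyset$ |
| Equal | $M$ | $H_\Phi(\sigma)$ |
| Over | $Z_j,\ Y_j\cap U$ | $Z_j$ if $D=Z_j$; $Y_j\cap U$ if $D\supsetneq Z_j$; else $H_\Phi(\sigma)$ |

In the first row, $P$ is the whole set enumerated during the phase, and $D\subseteq P$ is a c.e. condition. So all these sets are uniformly c.e.

A sequence $\sigma$ *belongs* to the phase running at time $|\sigma|+\max(\mathrm{content}(\sigma)\cup\{0\})$. This time increases along extensions. By the rule for drawing, $\sigma$ contains no number drawn in a later phase. If $\sigma$ belongs to $\Phi$, set

$$F(\sigma)=Q_\Phi(\sigma)\ \cup\bigcup_{\Psi\text{ after }\Phi}H_\Psi(\sigma).$$

If the process halts before that time, $F(\sigma)$ is empty.

*Claim 2.* If $\Psi$ is the phase following $\Phi$, then $Q_\Phi(\sigma)\subseteq H_\Psi(\sigma)$.

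This is clear if $\Phi$ is Equal, and Over has no successor. In the other cases assume $Q_\Phi(\sigma)\ne\emptyset$, and classify $\sigma$ at the start of $\Psi$.

- If $\sigma$ is not plain, then $\Phi$ is Under, and $Q_\Phi(\sigma)\subseteq M=H_\Psi(\sigma)$.
- If $\sigma$ is plain but not aligned, then $Q_\Phi(\sigma)\subseteq C$.
- If $\sigma$ is aligned of level $l<i$, then $Q_\Phi(\sigma)=D\subseteq B_l\subseteq X_l$.
- If $\sigma$ is aligned of level $i$, then $D\not\subseteq B_{i-1}$, so $Q_\Phi(\sigma)\subseteq P\subseteq X_i$.

This proves the claim. Now assume that the process does not halt.

**1. Case: Some phase $\Phi$ never ends.** Write $H=H_\Phi$ and $Q=Q_\Phi$. Call a sequence *late* if it belongs to $\Phi$, and *early* otherwise. By Claim 2 and the growth of the defaults, $F=H$ on early sequences and $F=Q$ on late ones. Extensions of late sequences are late, and so are all sufficiently long sequences. Apart from $\{b\}$, the class $\mathcal K$ consists of the following sets.

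| $\Phi$ | Members of $\mathcal K$ | Known relation |
|---|---|---|
| Search | $B_{i-1},\ P$ | $P$ is infinite |
| Test | $B_{i-1},\ Z_i,\ Y_i$ | $Y_i\subseteq P$ |
| Under | $Z_j,\ Y_j$ | $Y_j\subsetneq M$ |
| Equal | $M$ | $Y_j=M$ |
| Over | $Z_j,\ Y_j$ | $Y_j\subseteq U$ and $Y_j\not\subseteq M$ |

*The learner $F$ has rank at most one.* For each finite $K\in\mathcal K$, the definition of $Q$ gives $Q(\sigma)=K$ whenever $\mathrm{content}(\sigma)=K$. For $K=M$, note that such a $\sigma$ contains a marker and so is not plain. The only infinite target is $P$ in Search, and $Q(\sigma)=P$ for all $\sigma$ over $P$ containing $a_0$.

*The learner $F$ is decisive.* In Equal we have $F=H$, and Claim 1 applies.

Consider Search, Test and Under. Both $H$ and $Q$ take the value $\{b\}$ exactly on the sequences over $\{b\}$. Along a text, $Q$ afterwards runs through a non-decreasing chain of sets, and may finally become $\emptyset$ for good.

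No set in this chain is a value of $H$. In Search and Test these sets contain no marker, and in Under they are proper subsets of $M$. Hence they differ from every $X_l$ with $l\ge1$. If $H$ uses its second case at all, then $i\ge2$. The value in that case contains $c_i$, which the sets in the chain omit.

Finally, suppose $H(\sigma)=\emptyset$ for an early $\sigma$. Then $\sigma$ is neither plain nor over $M$ at the start of $\Phi$, and it contains no number drawn during $\Phi$. So $H$ and $Q$ are empty on all its extensions. Together with Claim 1, this shows that no value recurs.

In Over, $F$ agrees with $H$ up to some point of the text. Afterwards it takes at most the values $Z_j$ and $Y_j$, in this order. We check that neither is a value of $H$. Both contain an element of level $j\ge1$. The set $Z_j$ contains neither a marker nor $c_i$. The set $Y_j$ differs from $M$, and it contains a marker $m_l$ with $l\le j$ because stage $j$ was completed. The only possible value of $H$ other than $M$ containing $m_l$ is $B_l\cup\{m_l\}$ with $l<j$. That set has no element of level $j$.

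*The learner $Y$ fails.* In Search, $Y$ is wrong on $\rho_j\,a_0\cdots a_{n-1}$ for every $n\ge1$, since otherwise the phase would end. These sequences are prefixes of a computable text for $P$.

In Test, Under and Over, let $k$ be $i$, $j$ and $j$, respectively. The finite sets $Z_k\subsetneq Y_k$ both lie in $\mathcal K$. If $Y(\sigma_k\#^n)=Y_k$ for all $n$, then $Y$ fails on the text $\sigma_k\#^\infty$ for $Z_k$. Otherwise it abandons a correct conjecture on a computable text for $Y_k$.

In Equal, the sequences $\sigma_j\sqsubseteq\sigma_i$ are over $M$, and $Y(\sigma_j)=M$. But $Y(\sigma_i)$ contains the ordinary number $y\notin P$, which is not in $M$. So $Y$ abandons a correct conjecture on a computable text for $M$.

Thus (A) holds.

**2. Case: Every phase ends.** Then all stages are completed. Let $C$ now be the set of all ordinary numbers, so that $\mathcal K=\{\{b\},C\}$. By Claim 2, $F$ is the limit of $H$. It is decisive by Claim 1, and it outputs $\{b\}$ on every sequence over $\{b\}$.

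Every non-aligned sequence over $C$ is locking for $F$ on $C$. Suppose all prefixes of a text for $C$ are aligned. Their levels are unbounded, so the successive positive levels form a branch. The level of an element of $C$ can be found by running the process. This proves (B1).

Let $\pi$ be well-founded. We show by induction on $\mathrm{ht}(l)$ that an aligned sequence of level $l\ge1$ has rank at most $1+\mathrm{ht}(l)$. An extension containing $c_{l+1}$ is either not aligned or has a proper descendant of $l$ as its level. In both cases its rank is below $1+\mathrm{ht}(l)$. The same argument with $c_2$ bounds the rank of $\varepsilon$ by $1+\mathrm{ht}(1)$. This proves (B2).

Lastly, $Y(\sigma_i)$ contains a marker and so differs from $C$. The sets $\mathrm{content}(\rho_i)=B_i$ increase to the infinite set $C$. This proves (B3). ∎

Next we treat all learners at once, restarting the process whenever it halts. A restart absorbs all earlier conjectures of our learner into the languages to be learned. The poisoned conjecture of the opponent stays wrong.

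**Theorem 9.** From a tree $\pi$ one can compute a uniformly c.e. family $\mathcal L_\pi$ and a total learner $h$ with the following properties.

1. The learner $h$ is decisive on all texts. It satisfies $\mathbf{Bc}$ on every text for a member of $\mathcal L_\pi$ that computes no branch of $\pi$. If $\pi$ is well-founded, then $\mathrm{rk}(h,L)\le1+\mathrm{ht}(1)$ for all $L\in\mathcal L_\pi$.
2. Let $g$ satisfy $\mathbf{NUBc}$ on all computable texts for members of $\mathcal L_\pi$. Then there are $L\in\mathcal L_\pi$ and sequences $\sigma_i,\rho_i$ over $L$, computable from $i$, with $\rho_{\pi(i)}\sqsubseteq\sigma_i\sqsubseteq\rho_i$ and $W_{g(\sigma_i)}\ne L$ for all $i\ge1$. Every demand for $L$ is met by almost all $\rho_i$.

*Proof.* For each $e$ we work in the column $N_e=\{\langle e,x\rangle\mid x\in\mathbb N\}$, in rounds $r=0,1,\dots$. Start with $\eta_0=\varepsilon$ and $R_0=N_e$, and write $O_r=\mathrm{content}(\eta_r)$. Round $r$ runs the process of Lemma 8 on $\pi$, $R_r$ and

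$$
Y^r(\sigma)=\begin{cases}W_{\varphi_e(\eta_r\sigma)}\setminus O_r,&\text{if $\varphi_e(\eta_r\sigma)$ is defined and }O_r\subseteq W_{\varphi_e(\eta_r\sigma)},\\ \emptyset,&\text{otherwise.}\end{cases}
$$

As $O_r$ is finite, these sets are uniformly c.e. Let $U_r$, $b_r$ and $F_r$ be the objects produced. If the process halts with output $(\sigma,y)$, let $\eta_{r+1}$ be $\eta_r\sigma$ followed by a listing of $U_r$, and let $R_{r+1}=R_r\setminus(U_r\cup\{y\})$. Thus $O_{r+1}=O_r\cup U_r$, and $O_r$ is always disjoint from $R_r$.

*The family.* It contains $\mathbb N$ and, for each $e$, the set $\bigcup_r(O_r\cup\{b_r\})$, the union being taken over the rounds that start. For each target $K$ of round $r$ other than the base target, we also enumerate $O_r\cup K$. If $K$ is withdrawn or the round halts, we enlarge this set to $\mathbb N$. The resulting family is uniformly c.e.

If column $e$ has a last round $r$, the members inside $N_e$ are the sets $O_r\cup K$ with $K\in\mathcal K$. Otherwise the only such member is $O_\infty=\bigcup_rO_r$.

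*The learner.* Without data, $h$ conjectures $\{\langle0,0\rangle,\langle1,0\rangle\}$. On data from at least two columns, it conjectures $\mathbb N$. On non-empty data from $N_e$, it conjectures

$$\bigcup_r\big(O_r\cup F_r(\sigma^r)\big),$$

where $\sigma^r$ is the input $\sigma$ with all elements of $O_r$ replaced by pauses. For a halting round we have $F_r(\sigma^r)\subseteq U_r\subseteq O_{r+1}$. So the union equals $O_r\cup F_r(\sigma^r)$ if $r$ is the last round, and $O_\infty$ if there is no last round.

(1) The three kinds of conjecture are distinct and cannot recur along a text. Within a column, $h$ is semantically constant or inherits decisiveness from $F_r$, whose values are disjoint from $O_r$. So $h$ is decisive on all texts.

On $\mathbb N$ and on $O_\infty$, the rank of $h$ is at most one. On $O_r\cup K$, the computable map $\sigma\mapsto\sigma^r$ turns texts for $O_r\cup K$ into texts for $K$. If $\sigma$ has non-empty content and $\sigma^r$ is locking for $F_r$, then $\sigma$ is locking for $h$. Every demand for $K$ is a demand for $O_r\cup K$, and we may add $b_r$ to it. The claims on convergence and rank now follow from (A), (B1) and (B2).

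(2) Let $g=\varphi_e$. Suppose column $e$ has infinitely many rounds. Then $\bigcup_r\eta_r$ is a computable text for $O_\infty$. The number $y$ output in round $r$ lies outside $O_r$, $U_r$ and $R_{r+1}$, hence outside $O_\infty$. But it lies in $W_{g(\eta_r\sigma)}$. So $g$ is wrong infinitely often on this text, a contradiction.

Hence there is a last round $r$. For $K\in\mathcal K$ and $\sigma$ over $K$ we have

$$Y^r(\sigma)=K\iff W_{g(\eta_r\sigma)}=O_r\cup K .$$

Therefore $Y^r$ satisfies $\mathbf{NUBc}$ on all computable texts for members of $\mathcal K$, which excludes (A). Take $L=O_r\cup C$ and prefix the sequences from (B3) with $\eta_r$. ∎

We draw three conclusions. The first identifies exactly which texts can expose the failure of all learners.

**Theorem 10.** For a tree $\pi$ and a set $S\subseteq\mathbb N$, the following are equivalent.

1. The family $\mathcal L_\pi$ is $\mathbf{DecBc}$-learnable from $S$-computable texts.
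2. The family $\mathcal L_\pi$ is $\mathbf{NUBc}$-learnable from $S$-computable texts.
3. The set $S$ computes no branch of $\pi$.

Moreover, there is a uniformly c.e. family outside $[\mathbf{TxtGNUBc}]$ that one learner $\mathbf{DecBc}$-learns from all hyperarithmetical texts.

*Proof.* Clearly (1) implies (2), and (3) implies (1) by Theorem 9(1). Suppose $g$ witnesses (2) and $S$ computes a branch $i_1,i_2,\dots$. With the objects of Theorem 9(2), the union of the $\rho_{i_n}$ is an $S$-computable text for $L$. The learner $g$ is wrong on each of its prefixes $\sigma_{i_n}$, whose lengths are unbounded. This is a contradiction.

For the last statement, use Kleene's computable tree that has a branch but no hyperarithmetical one (Rogers, 1987, Chapter 16), together with the learner $h$ of Theorem 9. ∎

Next we determine the complexity of learnability.

**Theorem 11.** The index sets of $\mathbf{NUBc}$ and $\mathbf{DecBc}$ are $\Pi^1_1$-complete. Every set lying between them is $\Pi^1_1$-hard.

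*Proof.* Learnability says that there is a learner index such that, for all members and all texts, an arithmetical condition holds. This is $\Pi^1_1$.

For every $\Pi^1_1$ set $I$ there is a uniformly computable sequence of trees of finite sequences whose $n$-th member is well-founded exactly if $n\in I$ (Rogers, 1987, Chapter 16). Add all sequences of length one to make the trees infinite, and convert them into parent functions $\pi_n$.

If $n\in I$, then $\mathcal L_{\pi_n}\in[\mathbf{TxtGDecBc}]$ by Theorem 9. If $n\notin I$, then $\mathcal L_{\pi_n}\notin[\mathbf{TxtGNUBc}]$ by Theorem 10. ∎

A tell-tale condition in the style of Angluin (1980) asserts that there is a family of finite sets, computable or not, with some arithmetical property. Every such condition is $\Sigma^1_1$. By Theorem 11, none characterizes either criterion on uniformly c.e. families. Likewise, neither criterion has a normal form whose correctness on a family is an arithmetical condition.

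Finally, we compute the ranks.

**Theorem 12.** For every computable ordinal $\alpha\ge1$ there is a uniformly c.e. family $\mathcal L\in[\tau(\mathbf{Dec})\mathbf{TxtGBc}]$ with

$$\alpha\le\mathrm{rk}_{\mathbf{NUBc}}(\mathcal L)\le\mathrm{rk}_{\mathbf{DecBc}}(\mathcal L)\le1+\alpha .$$

In particular, both ranks equal $\alpha$ if $\alpha$ is infinite, and

$$[\tau(\mathbf{Dec})\mathbf{TxtGBc}]\setminus[\mathbf{TxtPsdNUBc}]\ne\emptyset .$$

*Proof.* Fix a computable well-order of type $\alpha$. Consider the tree of all sequences $(x_1,n_1)\cdots(x_k,n_k)$ with $x_1>\dots>x_k$ in this order and arbitrary $n_1,\dots,n_k\in\mathbb N$. Let $\pi$ be its parent function. Then $\mathrm{ht}(1)=\alpha$, and every child of a node has infinitely many siblings of the same height. Let $\mathcal L=\mathcal L_\pi$. The upper bound is Theorem 9(1).

Let $g$ be any $\mathbf{NUBc}$-learner for $\mathcal L$, and take $L$, $\sigma_i$ and $\rho_i$ from Theorem 9(2). We show by induction on $\mathrm{ht}(i)$ that $\rho_i$ has rank at least $\mathrm{ht}(i)$ for $g$ on $L$. This is trivial for leaves.

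Otherwise, let $k$ be any child of $i$. As $g$ is wrong on $\sigma_k\sqsupseteq\rho_i$, the rank $\gamma$ of $\rho_i$ is positive. Take a demand witnessing this rank. Almost all $\rho_{k'}$ meet it, so this holds for some child $k'$ of $i$ with $\mathrm{ht}(k')=\mathrm{ht}(k)$. The rank of $\rho_{k'}$ is below $\gamma$ and, by induction, at least $\mathrm{ht}(k)$. Thus $\gamma>\mathrm{ht}(k)$ for every child $k$, that is, $\gamma\ge\mathrm{ht}(i)$.

The rank of $\varepsilon$ is at least that of $\rho_1$, which gives the lower bound. The separation follows from Lemma 3(3) with $\alpha=2$. ∎

Together with Lemma 3(2), this completes Table 1.

## 4 Conclusion and Future Work

The restrictions studied here fall into three groups for behaviourally correct learning. Most allow the order of the data to be ignored. Monotonicity does not, but one additional round of waiting always suffices. Non-U-shapedness and decisiveness require arbitrarily large computable ranks, the most that is possible, and their learnability is as complex as well-foundedness. This cannot happen in explanatory learning, where every delayable restriction admits rank two.

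Two questions remain. First, is there a natural restriction whose ranks exceed two but are bounded by a computable ordinal? Second, our families are uniformly c.e., and the construction relies on enlarging targets after the fact. It would be interesting to know which ranks occur for uniformly decidable families.

## References

- D. Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45, 1980.
- G. Baliga, J. Case, W. Merkle, F. Stephan and R. Wiehagen. When unlearning helps. *Information and Computation* 206, 2008.
- A. Beros. Learning theory in the arithmetic hierarchy. *Journal of Symbolic Logic* 79, 2014. arXiv:1302.7069.
- L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.
- L. Carlucci, S. Jain, E. Kinber and F. Stephan. Variations on U-shaped learning. *Information and Computation* 204, 2006.
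- J. Case and C. Lynes. Machine inductive inference and language identification. *ICALP*, 1982.
- V. Doskoč and T. Kötzing. Cautious limit learning. *ALT*, 2020a.
- V. Doskoč and T. Kötzing. Mapping monotonic restrictions in inductive inference. arXiv:2010.09464, 2020b.
- V. Doskoč and T. Kötzing. Normal forms for (semantically) witness-based learners in inductive inference. arXiv:2010.09461, 2020c.
- V. Doskoč and T. Kötzing. Maps of restrictions for behaviourally correct learning. *CiE*, 2022.
- R. Freivalds and C. Smith. On the role of procrastination in machine learning. *Information and Computation* 107, 1993.
- M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation* 85, 1990.
- M. Fulk, S. Jain and D. Osherson. Open problems in "Systems that learn". *Journal of Computer and System Sciences* 49, 1994.
- E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.
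- S. Jain, D. Osherson, J. Royer and A. Sharma. *Systems that Learn*, second edition. MIT Press, 1999.
- K. P. Jantke. Monotonic and non-monotonic inductive inference. *New Generation Computing* 8, 1991.
- T. Kötzing and R. Palenta. A map of update constraints in inductive inference. *Theoretical Computer Science* 650, 2016. arXiv:1404.7527.
- T. Kötzing and M. Schirneck. Towards an atlas of computational learning theory. *STACS*, 2016.
- T. Kötzing, M. Schirneck and K. Seidel. Normal forms in semantic language identification. *ALT*, 2017.
- D. Osherson, M. Stob and S. Weinstein. Learning strategies. *Information and Control* 53, 1982.
- D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control* 52, 1982.
- H. Rogers. *Theory of Recursive Functions and Effective Computability*. MIT Press, 1987.
- G. Schäfer-Richter. *Über Eingabeabhängigkeit und Komplexität von Inferenzstrategien*. PhD thesis, RWTH Aachen, 1984.
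- C. Spector. Inductively defined sets of natural numbers. In *Infinitistic Methods*, 1961.
- R. Wiehagen. A thesis in inductive inference. In *Nonmonotonic and Inductive Logic*, 1991.
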